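# A Short Proof of the Naik–Shi–Tsai Efficiency Theorem for Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

Naik, Shi, and Tsai (2007) introduced the mixture regression criterion (MRC) and stated that it is asymptotically efficient when three assumptions on the fitted models hold and the loss-minimizing model is correct. We give a short and complete proof of this theorem. A single first-order expansion shows that the selected model has asymptotically the same number of variables in the true components as the smallest correct model, and efficiency follows. The argument needs neither the exponential transformation nor the two lemmas of the original proof, one of which contains an incorrect expansion. The assumptions include a strict lower bound on the leading term of each variance estimate, which we understand to remain strict in the limit. This is automatic when the estimates under the true model are consistent, as they are taken to be in the original article. An example shows that the assumptions alone do not yield the conclusion without this reading.

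KEY WORDS: Akaike information criterion; Asymptotic efficiency; Finite mixtures; Model selection; Variable selection.

## 1. INTRODUCTION

When a population consists of unobserved groups in which the explanatory variables act differently, a finite mixture of regressions is a natural model (McLachlan and Peel 2000). Its user must decide how many components to fit and which variables to place in each. Depraetere and Vandebroek (2014) compared criteria for the first decision. Penalized likelihood methods address the second when the number of components is known (Khalili and Chen 2007) or deliberately overspecified (Khalili, Liu, Nguyen, and Ho 2026). Naik, Shi, and Tsai (2007), hereafter NST, make both decisions at once by minimizing the *mixture regression criterion* (MRC), which extends the corrected Akaike information criterion of Hurvich and Tsai (1989). Their main theorem requires three assumptions and that the loss-minimizing model be correct. It states that the loss of the selected model, divided by the smallest available loss, tends to 1 in probability.

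The only proof that we know is the original one. It follows the strategy of Shibata (1981), also used by Li (1987), Shao (1997), and Flynn, Hurvich, and Simonoff (2013), of showing that the criterion equals the loss up to a constant and a negligible remainder. For this purpose NST exponentiate the MRC and expand the resulting product. They rely on two lemmas, comprising eight expansions, whose proofs are not printed. One of these expansions lacks a factor, so that with two or more true components the criterion does not match the loss in the asserted way (see Remark 1).

Our aim is to prove the theorem without matching the criterion to the loss. Among correct models, both quantities increase, to first order, with the number of variables in each true component, and one model minimizes all of these numbers simultaneously. It therefore suffices to compare the selected model with that one. Comparison with the smallest correct model is a familiar device in linear regression (Nishii 1984; Shao 1997); what we add is the observation that it settles the NST theorem. We understand the strict lower bound in NST's second assumption to remain strict in the limit, which follows from the consistency of the estimates that NST take for granted. The other assumptions are needed only in their original or a weaker form.

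Section 2 gives the setting, the assumptions, and the theorem. Section 3 presents an example concerning the lower bound, and Section 4 concludes. The Appendix contains the entire proof.

## 2. EFFICIENCY OF THE MIXTURE REGRESSION CRITERION

### 2.1 Candidate Models

The $n$ responses come from a mixture of $K^0$ normal linear regressions with fixed design $\mathbf X_0$, coefficients $\boldsymbol\beta_k^0$, proportions $\alpha_k^0>0$, and variances $(\sigma_k^0)^2>0$. The proportions, the variances, and an upper bound $K\ge K^0$ on the number of components do not vary with $n$. A candidate $\xi$ specifies a number of components, at most $K$, and a nonempty set of variables $\lambda_k\subseteq\{1,\ldots,q_n\}$ for each component. Let $\mathcal A_n$ be the family of all candidates, and write $p_k=p_k(\xi)=|\lambda_k|$.

The subfamily $\mathcal A_n^0$ of *correct* models consists of the candidates with at least $K^0$ components that satisfy $E(\mathbf Y_k)=\mathbf X_k(\xi)\boldsymbol\beta_k(\xi)+o(1)$ in each component. Here $\mathbf Y_k$ and $\mathbf X_k(\xi)$ are the responses and the variables in $\lambda_k$, restricted to the observations from component $k$. Thus correctness is a separate requirement on each $\lambda_k$. The first $K^0$ components correspond to the true ones, and we call any others *surplus* components. The correct model of smallest dimension, $\xi^0$, has $K^0$ components. For $\xi\in\mathcal A_n^0$, put

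$$d(\xi)=\sum_{k=1}^{K^0}p_k(\xi).$$

### 2.2 Criterion and Loss

Fitting $\xi$ by the EM algorithm gives estimates $(\hat\alpha_k,\hat{\boldsymbol\beta}_k,\hat\sigma_k^2)$ and diagonal matrices $\hat{\mathbf W}_k$ of posterior membership probabilities. The component sizes $\hat n_k=\operatorname{tr}(\hat{\mathbf W}_k)=n\hat\alpha_k$ sum to $n$. Collecting the terms of the criterion by component, we have

$$\mathrm{MRC}(\xi)=\sum_k M_k,\qquad M_k=\hat n_k\log\frac{\hat\sigma_k^2}{\hat\alpha_k^2}+\frac{\hat n_k(\hat n_k+p_k)}{\hat n_k-p_k-2}.\tag{1}$$

Following NST (sec. 3.2), a denominator that fails to be positive is replaced by a small positive constant, so the last term is never negative. The selected model $\hat\xi$ minimizes (1) over $\mathcal A_n$.

For $k\le K^0$, let $\mathbf W_k^0$ be the counterpart of $\hat{\mathbf W}_k$ at the true parameters. The loss in component $k$ is

$$L_{n,k}(\xi)=\bigl\|\hat{\mathbf W}_k^{1/2}\mathbf X(\xi)\hat{\boldsymbol\beta}_k-(\mathbf W_k^0)^{1/2}\mathbf X_0\boldsymbol\beta_k^0\bigr\|^2/\hat n_k ,$$

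where $\mathbf X(\xi)$ is the design of the candidate. NST combine these losses into

$$L_n(\xi)=W_n\sum_{k=1}^{K^0}B_kL_{n,k}(\xi)\prod_{j\le K^0,\ j\ne k}A_j ,\tag{2}$$

where $W_n=e\{1+2(K-K^0)/n\}$,

$$A_k=u_k^{\alpha_k^0}\Bigl(1+\frac2n\Bigr),\qquad B_k=\frac{2u_k^{\alpha_k^0}}{(\sigma_k^0)^2}-\frac{u_k^{\alpha_k^0-1}}{\alpha_k^0}\Bigl(1+\frac2n\Bigr),\qquad u_k=\frac{\omega_k}{(\alpha_k^0)^2},$$

and $\omega_k$ is given in Assumption 2. We use only that $W_n\to e$, so $K$ in $W_n$ may equally be read as the number of components of $\xi$.

### 2.3 Asymptotic Efficiency

As in NST's proof, remainders are uniform over the correct models. That is, $r(\xi)=o_p(s(\xi))$ means that $\max_{\xi\in\mathcal A_n^0}|r(\xi)/s(\xi)|\to0$ in probability. Each of the following assumptions is implied by the one with the same number in NST (see Remark 2).

*Assumption 1.* $P(\hat\xi\in\mathcal A_n^0)\to1$.

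*Assumption 2.* For $\xi\in\mathcal A_n^0$ and $k\le K^0$,

$$L_{n,k}=\frac{(\sigma_k^0)^2p_k}{\hat n_k}\{1+o_p(1)\},\qquad \hat\sigma_k^2=\omega_k+L_{n,k}-\frac{2(\sigma_k^0)^2p_k}{\hat n_k}+o_p(L_{n,k}),$$

where the random variable $\omega_k$ is the same for all $\xi$ and exceeds $(\sigma_k^0)^2/2$ with probability tending to 1.

*Assumption 3.* For $\xi\in\mathcal A_n^0$ and $k\le K^0$, $q_n/\hat n_k=o_p(1)$ and $\hat\alpha_k=\alpha_k^0+o_p(L_{n,k})$. For some constant $C$, with probability tending to 1, $C^{-1}\le\hat\sigma_k/\hat\alpha_k\le C$ in every component of every correct model.

The lower bound on $\omega_k$ calls for interpretation. It says that the numbers

$$c_k=2-(\sigma_k^0)^2/\omega_k,\qquad c=\min_{k\le K^0}c_k,$$

are positive, and we understand them to remain positive in the limit:

$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}P(c\le\epsilon)=0 .\tag{3}$$

This is automatic in both situations that NST contemplate.

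- If each $\omega_k$ is a single random variable, as the assumption is worded, then $c>0$ almost surely, and (3) holds.
- If $\omega_k$ varies with $n$, as in their Remark 1, then Assumptions 2 and 3 give $\omega_k=\hat\sigma_k^2(\xi^0)+o_p(1)$. NST take the maximum likelihood estimates to be consistent (their sec. 2.2 and app. A, citing Redner and Walker 1984). Consistency of $\hat\sigma_k^2(\xi^0)$ gives $c\to1$ in probability, and (3) again holds.

If $\omega_k$ varies with $n$ and consistency is not granted, then (3) is an additional condition. Section 3 shows that it cannot then be deleted from an argument based on Assumptions 1–3 alone.

**Theorem.** Let Assumptions 1–3 hold, with the bound on $\omega_k$ understood as in (3). Suppose that the minimizer $\bar\xi$ of $L_n$ over $\mathcal A_n$ belongs to $\mathcal A_n^0$. Then

$$\frac{d(\hat\xi)}{d(\xi^0)}-1=o_p(1)\qquad\text{and}\qquad\frac{L_n(\hat\xi)}{L_n(\bar\xi)}-1=o_p(1).$$

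The second conclusion is that of NST, and the first is the means of reaching it. The proof is in the Appendix. Three remarks relate it to the original treatment.

*Remark 1.* The third expansion in NST's Lemma B.1 represents the penalty $2p_k/n$ by $2L_{n,k}/(\sigma_k^0)^2$. By (A.2), the correct expression is $2\alpha_k^0L_{n,k}/(\sigma_k^0)^2$. The discrepancy is of the same order as the loss. For instance, when $\omega_k\to(\sigma_k^0)^2$, the first-order slopes in $p_k$ of the criterion and of the normalized loss tend to $1$ and $2/\alpha_k^0-1$; see (A.3) and (A.5). Hence their equation (B.5) fails when $K^0\ge2$. Our proof is unaffected, because it does not require the two slopes to agree.

*Remark 2.* NST assume more than we use. In Assumption 2, they require finite moments of $\omega_k$ and the smaller remainder $o_p(1/\hat n_k)$ in the first relation. In Assumption 3, they require $q_n^2/\hat n_k=o_p(1)$, and they impose both this condition and the expansion of $\hat\alpha_k$ on surplus components as well. The size condition cannot actually hold for a surplus component, because Step 1 of the proof shows that such components have total size $o_p(q_n)$. We make no use of this conflict. We impose the size condition only for $k\le K^0$ and treat surplus components directly.

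*Remark 3.* If $d(\xi^0)$ is bounded, then the first conclusion gives $P\{d(\hat\xi)=d(\xi^0)\}\to1$. This does not contradict the overfitting of Akaike-type criteria in fixed dimensions (Nishii 1984). In ordinary normal regression, $nL_{n,1}/(\sigma_1^0)^2$ is chi-squared with $p_1$ degrees of freedom for a correct model, so the first relation in Assumption 2 requires $p_1\to\infty$. Like NST's theorem, ours is conditional on the assumptions, which we do not verify for any particular mixture.

## 3. AN EXAMPLE

We exhibit nonrandom values of the fitted quantities that satisfy Assumptions 1–3, even in NST's stronger form, but violate both (3) and the conclusion. We do not claim that these values arise from an EM fit. They show what can be deduced from the assumptions alone.

Take $K=K^0=2$, $q_n=3$, $\alpha_k^0=1/2$, and $\sigma_k^0=1$. Let the true variables be $\{1,2\}$ in both components, so that there are four correct models, with $p_k\in\{2,3\}$. For these models, set

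$$\hat\alpha_k=\frac12,\qquad L_{n,k}=\frac{2p_k}{n},\qquad \omega_k=\frac12+\frac1n,\qquad \hat\sigma_k^2=\omega_k-(1+n^{-1/2})\frac{2p_k}{n}.$$

Give every other candidate equal proportions, $\hat\sigma_k^2=100$, and $L_{n,k}=1$. For large $n$, none of these other candidates minimizes either the MRC or $L_n$, and Assumptions 1–3 hold.

For a correct model, expanding (1) yields

$$M_k=\frac n2\log(4\omega_k)+\frac n2+2-2p_kn^{-1/2}+O(n^{-1}),$$

so $\hat\xi$ eventually has $p_1=p_2=3$. On the other hand, $A_1=A_2$ and $B_1=B_2\to\sqrt2$, so $L_n$ is a positive multiple of $p_1+p_2$ on $\mathcal A_n^0$. Consequently, $\bar\xi=\xi^0$ and $L_n(\hat\xi)/L_n(\bar\xi)=3/2$ for all large $n$.

## 4. CONCLUDING REMARKS

Under Assumptions 1–3 and (3), the efficiency of the MRC relative to a correct loss-minimizing model reduces to counting variables. The particular weights in (2) play almost no role. The last step of the proof applies to any positive weights that are common to all models and whose ratios are bounded in probability, including those of the simpler loss $\sum_k\alpha_k^0L_{n,k}$.

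Two questions merit further study. The first is to find conditions on the design and the separation of the components under which the assumptions hold. The second is to treat families that contain no correct model, where the comparison with $\xi^0$ is unavailable.

## APPENDIX: PROOF OF THE THEOREM

We work on the event that $\hat\xi,\bar\xi\in\mathcal A_n^0$, the bounds in Assumptions 2 and 3 hold, and $c>8/n$. Its probability tends to 1, and (3) gives $1/c=O_p(1)$. Because the remainders are uniform, they may be evaluated at $\hat\xi$ and $\bar\xi$. Observe first that

$$p_k(\xi)\ge p_k(\xi^0)\qquad\text{for all }\xi\in\mathcal A_n^0\text{ and }k\le K^0.\tag{A.1}$$

Otherwise, substituting the $k$th variable set of $\xi$ for that of $\xi^0$ would produce a correct model smaller than $\xi^0$.

*Step 1: Expansion of the criterion.* Let $\xi\in\mathcal A_n^0$, $k\le K^0$, and $n_k=n\alpha_k^0$. Since $p_k\le q_n$, Assumptions 2 and 3 give $L_{n,k}=o_p(1)$, and hence $\hat n_k/n_k=\hat\alpha_k/\alpha_k^0=1+o_p(1)$. Substituting this back into the same assumptions, we obtain $p_k/n=o_p(1)$ and

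$$L_{n,k}=\frac{(\sigma_k^0)^2p_k}{n_k}\{1+o_p(1)\},\qquad \hat n_k=n_k+o_p(p_k),\qquad \hat\sigma_k^2=\omega_k-\frac{(\sigma_k^0)^2p_k}{n_k}+o_p\Bigl(\frac{p_k}{n}\Bigr).\tag{A.2}$$

The logarithm in $M_k$ is bounded, so replacing its multiplier $\hat n_k$ by $n_k$ costs $o_p(p_k)$. Moreover, $1/\omega_k$ is bounded and $\hat\alpha_k/\alpha_k^0=1+o_p(p_k/n)$. Thus $\log(1+x)=x+O(x^2)$ yields

$$\hat n_k\log\frac{\hat\sigma_k^2}{\hat\alpha_k^2}=n_k\log u_k-\frac{(\sigma_k^0)^2}{\omega_k}\,p_k+o_p(p_k).$$

The other term of $M_k$ equals

$$\hat n_k+\frac{2(p_k+1)}{1-(p_k+2)/\hat n_k}=n_k+2+2p_k+o_p(p_k).$$

Adding the two and summing over $k\le K^0$, we have

$$\sum_{k\le K^0}M_k=T_n+\sum_{k\le K^0}c_k\,p_k(\xi)+o_p(d(\xi)),\tag{A.3}$$

where $T_n=\sum_{k\le K^0}(n_k\log u_k+n_k+2)$ does not depend on $\xi$.

By (A.2), the surplus components have total size $n-\sum_{k\le K^0}\hat n_k=o_p(d(\xi))$. Their penalties are nonnegative, so

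$$\sum_{k>K^0}M_k\ \ge\ -2\log C\sum_{k>K^0}\hat n_k=o_p(d(\xi)).\tag{A.4}$$

*Step 2: Comparison with $\xi^0$.* Write $\hat d=d(\hat\xi)$ and $d^0=d(\xi^0)$; then $d^0\le\hat d$ by (A.1). Because $\xi^0$ has no surplus components, (A.3), (A.4), and (A.1) give

$$0\ \ge\ \mathrm{MRC}(\hat\xi)-\mathrm{MRC}(\xi^0)\ \ge\ c\,(\hat d-d^0)+o_p(\hat d).$$

Dividing by $c\hat d$ shows that $0\le1-d^0/\hat d\le o_p(1)$, which is the first conclusion.

*Step 3: The loss.* Direct division gives

$$b_k:=\frac{(\sigma_k^0)^2B_k}{A_k}=2-\frac4{n+2}-\frac{\alpha_k^0(\sigma_k^0)^2}{\omega_k},\qquad\text{so that}\qquad \frac c2\le b_k\le2 .$$

Every term of (2) is therefore positive, and (A.2) implies that, on $\mathcal A_n^0$,

$$L_n(\xi)=\{1+o_p(1)\}\,\frac en\Bigl(\prod_{j\le K^0}A_j\Bigr)\ell(\xi),\qquad \ell(\xi)=\sum_{k\le K^0}\frac{b_k}{\alpha_k^0}\,p_k(\xi).\tag{A.5}$$

Let $a=\min_{k\le K^0}\alpha_k^0$. By (A.1), $\ell(\bar\xi)\ge\ell(\xi^0)\ge c\,d^0/2$ and $\ell(\hat\xi)-\ell(\xi^0)\le2(\hat d-d^0)/a$. Since $\bar\xi$ minimizes $L_n$, Step 2 now gives

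$$1\le\frac{L_n(\hat\xi)}{L_n(\bar\xi)}\le\{1+o_p(1)\}\Bigl\{1+\frac4{ac}\Bigl(\frac{\hat d}{d^0}-1\Bigr)\Bigr\}=1+o_p(1),$$

which is the second conclusion. ∎
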